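# The Exact Bahadur Efficiency of a Linear-Time Kernel Goodness-of-Fit Test

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare two goodness-of-fit tests whose cost is linear in the sample size: the finite set Stein discrepancy (FSSD) test and the linear-time kernel Stein (LKS) test. Jitkrittum et al. showed that, for a mean shift of a univariate Gaussian, the approximate Bahadur efficiency of the first relative to the second exceeds 2. We prove a comparison of *exact* slopes that holds in every dimension, for every model $p$ and alternative $q$ satisfying mild regularity conditions. A suitable FSSD test has efficiency greater than $\max\{1,\log 2/\mathrm{KL}(q\|p)\}$, uniformly over the LKS bandwidth. We also determine the worst-case efficiency over each Kullback–Leibler ball, and show that no test has a better one. It exceeds 1 precisely when the radius is less than one bit. For the Gaussian mean shift in $\mathbb R^d$ with one test location, we raise the approximate efficiency from 2 to $3d$ and find the best possible constant.

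## 1 Introduction

Suppose that $x_1,\dots,x_n\in\mathbb R^d$ are drawn independently from an unknown density $q$, and that we wish to test whether $q$ equals a model $p$. The kernel Stein discrepancy (KSD) statistic [2, 3] uses only the score $\nabla\log p$, so it applies to unnormalized models. Its cost is quadratic in $n$. The LKS test [2] reduces the cost by using only $n/2$ disjoint pairs of observations. The FSSD test of Jitkrittum, Xu, Szabó, Fukumizu and Gretton [1], which builds on [4], instead averages Stein features attached to finitely many locations.

The theoretical case for the second approach is [1, Theorem 7]. For $p=\mathcal N(0,1)$ and $q=\mathcal N(\mu,1)$, it gives an FSSD test whose approximate Bahadur efficiency relative to the LKS test exceeds 2 at every LKS bandwidth. The proof rests on closed-form Gaussian integrals. Approximate slopes also evaluate the limiting null distribution far in its tail, so they need not describe the true p-values.

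Later work has mostly studied other statistics or other criteria. Random features [5] and reweighted polynomial features [10] give further fast Stein tests. Separation rates are known for incomplete U-statistics [7], regularized KSD tests [8] and Nyström tests [9]. Type-II error exponents of quadratic-time tests are studied in [11]. Closer to our question, Xu and Matsuda [6] use the method of [1] to compare approximate slopes of Stein tests on the circle, and Nikitin and Ponikarov [12] obtain large deviation rates of U-statistics near the null. We know of no earlier comparison of the FSSD and LKS tests for general models and alternatives.

Our first contribution, in Section 3, is such a comparison, in terms of exact slopes. We show that a suitable FSSD test always beats the best LKS test, and we determine by how much in the worst case. Under an exponential moment condition, FSSD tests also come arbitrarily close to, or exceed, the exact slope of the quadratic-time KSD test.

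Our second contribution, in Section 4, concerns the original mean shift problem. We obtain the sharp approximate efficiency of a single location in every dimension, against all twice continuously differentiable translation-invariant LKS kernels. We also show that for large shifts, no test achieves the factor 2 in exact slopes.

## 2 Kernel Stein Tests and Exact Slopes

Write $s=\nabla\log p$ and $k_\sigma(x,y)=\exp(-\|x-y\|^2/2\sigma^2)$. For a function of two arguments, $\mathbb E_r$ denotes expectation over two independent draws from $r$.

**Definition 1.** A pair $(p,q)$ of positive densities on $\mathbb R^d$ is *admissible* if

1. $p$ is continuously differentiable, and $\|s(x)\|\le Ce^{C\|x\|}$ for some $C$;
2. $\mathbb E_p\|s\|$ and $\mathbb E_q\|s\|$ are finite;
3. $0<\mathrm{KL}(q\|p)<\infty$.

No smoothness is required of $q$. Suppose that $s$ is $C$-Lipschitz, as it is for Gaussians, Student distributions and the restricted Boltzmann machines of [1]. Integrating $p(x+u)\ge p(x)e^{u^\top s(x)-C\|u\|^2/2}$ gives $\mathbb E_pe^{u^\top s}\le e^{C\|u\|^2/2}$. By the entropy inequality (Section H), every positive $q\ne p$ of finite divergence then forms an admissible pair with $p$.

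**KSD and LKS Tests** The Stein kernel associated with a kernel $k$ is
$$h(x,y)=s(x)^\top s(y)\,k+s(y)^\top\nabla_xk+s(x)^\top\nabla_yk+\sum_{i=1}^d\partial_{x_i}\partial_{y_i}k .$$
The KSD statistic averages $h(x_i,x_j)$ over all $i<j$. The LKS statistic is $\frac2n\sum_{i\le n/2}h(x_{2i-1},x_{2i})$, with $n$ even. When $k=k_\kappa$, we write $h_\kappa$ for the Stein kernel and set
$$S_\kappa^2=\mathbb E_qh_\kappa,\qquad \Lambda_\kappa(t)=\log\mathbb E_pe^{th_\kappa}.$$

**FSSD Test** A *design* $\zeta=(\sigma,V)$ consists of a bandwidth and a set $V\subset\mathbb R^d$ of $J<\infty$ locations. Put
$$\xi_\sigma(x,v)=s(x)k_\sigma(x,v)+\nabla_xk_\sigma(x,v),\qquad \tau(x)=(dJ)^{-1/2}\big(\xi_\sigma(x,v)\big)_{v\in V}.$$
The FSSD statistic averages $\tau(x_i)^\top\tau(x_j)$ over $i<j$. It is computed in one pass from $\sum_i\tau(x_i)$ and $\sum_i\|\tau(x_i)\|^2$. For admissible pairs, $\tau$ is bounded and continuous, and $\mathbb E_p\tau=0$.

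**Exact Bahadur Slope** Let $P_n$ be the p-value of a statistic, computed from its exact null distribution at sample size $n$. The *exact slope* is the almost sure limit of $-\frac2n\log P_n$ under $q$. The *exact efficiency* of one test relative to another is the ratio of their slopes. No slope exceeds $2\,\mathrm{KL}(q\|p)$ [15, 16]. Define
$$c^{\rm L}(\kappa)=\sup_{t\ge0}\{tS_\kappa^2-\Lambda_\kappa(t)\},\qquad c^{\rm F}(\zeta)=2\min\{\mathrm{KL}(r\|p):\|\mathbb E_r\tau\|\ge\|\mathbb E_q\tau\|\}.\tag{1}$$

**Proposition 2** (Exact slopes). *Let $(p,q)$ be admissible. The LKS test has exact slope $c^{\rm L}(\kappa)$. The FSSD test has exact slope $c^{\rm F}(\zeta)$ if $J\ge2$ or if $s$ is real analytic. For every design, $\liminf-\frac2n\log P_n\ge c^{\rm F}(\zeta)$ almost surely.*

We write $c^{\rm L}_*=\sup_{\kappa>0}c^{\rm L}(\kappa)$, and $c^{\rm F}_*$ for the supremum of $c^{\rm F}(\zeta)$ over designs with $J\ge2$. Taking $r=q$ in (1) shows that $c_*^{\rm F}\le2\,\mathrm{KL}(q\|p)$. Proofs are in the supplement.

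## 3 New Result: Efficiency Against Every Alternative

**Key Idea** The KSD is the $L^2$ norm of a mean Stein feature, a representation that also underlies [5]. Smoothing this feature and sampling it on a grid produces FSSD features. We arrange for this operation to be a contraction that almost preserves the signal.

The comparison then reduces to a question about a centered real random variable $Z$ and an independent copy $Z'$: how large can $\mathbb Ee^{zZ}$ be, given $\mathbb Ee^{ZZ'}$? We answer it using Bargmann's space of entire functions [13], together with a zero-counting argument of the kind used in classical moment problems [14].

**Theorem 3** (Efficiency against every alternative). *Let $(p,q)$ be admissible and put $K=\mathrm{KL}(q\|p)$. There is a design $\zeta$ with $J\ge2$, not depending on $n$, such that*
$$c^{\rm F}(\zeta)>\max\Big\{1,\frac{\log2}{K}\Big\}\,\sup_{\kappa>0}c^{\rm L}(\kappa).$$
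*Moreover, $c_*^{\rm L}\le2K^2/\log2$.*

In particular, the factor 2 holds in exact slopes for every admissible alternative within half a bit of the model.

*Remark 1.* Near the null, no tuning is needed. Fix any design with $\mathbb E_q\tau\ne0$, possibly with $J=1$. Suppose that $\chi^2(q\|p)<\infty$, and consider the alternatives $(1-\epsilon)p+\epsilon q$. Pinsker's inequality gives $c^{\rm F}(\zeta)\ge\epsilon^2\|\mathbb E_q\tau\|^2/\|\tau\|_\infty^2$, while Theorem 3 gives $c_*^{\rm L}\le2\epsilon^4\chi^2(q\|p)^2/\log2$. The efficiency is therefore at least of order $\epsilon^{-2}$, even if $\kappa$ is optimized for each $\epsilon$.

*Remark 2.* As in [1, Theorem 7], the design in Theorem 3 depends on $(p,q)$. We give no bound on $J$, and the grid in our proof can be large in high dimension. Our results on exact slopes concern calibration by the true null distribution. They do not cover the plug-in threshold of [1].

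### 3.1 The Worst-Case Efficiency

The worst case over all models is described by a pair of Bernoulli laws. For $0<a<b\le1$, let $\mathrm{kl}(b,a)=b\log\frac ba+(1-b)\log\frac{1-b}{1-a}$. Let $B,B'$ be independent Bernoulli$(a)$ variables, and define
$$\Gamma(a,b)=\sup_{t\ge0}\Big\{t(b-a)^2-\log\mathbb Ee^{t(B-a)(B'-a)}\Big\},$$
$$\mathcal E(K)=\inf\Big\{\frac{2\,\mathrm{kl}(b,a)}{\Gamma(a,b)}:\ 0<a<b\le1,\ \mathrm{kl}(b,a)\le K\Big\}.$$

**Theorem 4** (Worst-case efficiency). *Fix $d\ge1$ and $K>0$. With infima over all admissible pairs on $\mathbb R^d$ satisfying $\mathrm{KL}(q\|p)\le K$,*
$$\inf\frac{c_*^{\rm F}}{c_*^{\rm L}}=\inf\frac{2\,\mathrm{KL}(q\|p)}{c_*^{\rm L}}=\mathcal E(K),\tag{2}$$
*where a ratio with zero denominator is $+\infty$. Furthermore:*

1. *$\mathcal E(K)\ge\max\{1,\log2/K\}$.*
2. *$\mathcal E(K)=1$ if and only if $K\ge\log2$.*
3. *$K\mathcal E(K)\to4\log2-2\approx0.773$ as $K\to0$.*

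The numerator in the middle of (2) bounds the slope of every test. Hence no test, at any computational cost, has a better worst-case efficiency relative to LKS than the tuned FSSD test. Claim 2 shows that the constant $\log2$ in Theorem 3 cannot be increased.

### 3.2 Comparison with the Quadratic-Time Test

The experiments in [1] suggest that tuned locations can recover the power of the KSD test. The next theorem establishes this for exact slopes. Its hypothesis holds whenever $s$ is Lipschitz.

**Theorem 5.** *Let $(p,q)$ be admissible, with $\mathbb E_pe^{t\|s\|}<\infty$ for all $t>0$. For every $\kappa>0$, the p-values of the KSD test with kernel $k_\kappa$ satisfy $\limsup-\frac2n\log P_n\le c_*^{\rm F}$ almost surely.*

## 4 Relative Efficiency Under a Gaussian Mean Shift

By [1, Theorems 5 and 6], the approximate slopes of the two linear-time tests are
$$\tilde c^{\rm F}=\frac{\|\mathbb E_q\tau\|^2}{\lambda_{\max}(\mathbb E_p\tau\tau^\top)},\qquad \tilde c^{\rm L}=\frac{(\mathbb E_qh)^2}{2\,\mathbb E_ph^2}.$$
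Let $\mathcal K$ be the class of nonzero positive definite kernels $k(x,y)=\psi(x-y)$ with $\psi\in C^2$. It contains the Gaussian and inverse multiquadric kernels at every bandwidth.

**Theorem 6** (One location in any dimension). *Let $p=\mathcal N(0,\mathbf I_d)$ and $q=\mathcal N(\mu,\mathbf I_d)$ with $\mu\ne0$. Let the FSSD test use a single location $v$.*

1. *For $\sigma^2=25\sqrt d$, there is a $v$ such that $\tilde c^{\rm F}/\tilde c^{\rm L}>3d$ for every LKS kernel in $\mathcal K$. The best constant is given by*
$$\inf_{\mu\ne0}\ \sup_{\sigma,v}\ \inf_{k\in\mathcal K}\ \frac{\tilde c^{\rm F}}{\tilde c^{\rm L}}=C_*d,\qquad C_*=(3-\sqrt5)\,e^{(5-\sqrt5)/2}=3.042\ldots$$
2. *For $v=0$ and all sufficiently large $\sigma$, the exact efficiency exceeds $1+d/\|\mu\|^2$ for every LKS kernel in $\mathcal K$.*
3. *For fixed $d$, $c_*^{\rm L}/(2\,\mathrm{KL}(q\|p))\to1$ as $\|\mu\|\to\infty$.*

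Claim 1 improves the constant of [1, Theorem 7] already for $d=1$, using a different fixed bandwidth. By Claim 3, no constant greater than 1 can bound the exact efficiency from below for all shifts.

# Supplementary

Throughout, $L=\log2$, the pair $(p,q)$ is admissible, and a prime on a random variable denotes an independent copy. The standard results (H1)–(H6) are stated in Section H.

## A Stein Features

Fix $\kappa>0$. In the Hilbert space $\mathcal H=L^2(\mathbb R^d;\mathbb R^d)$, define
$$\Phi(x)=(\pi\kappa^2/2)^{-d/4}\,\xi_{\kappa/\sqrt2}(x,\cdot),\qquad g=\mathbb E_q\Phi .$$

**Lemma 7.**

1. *We have $h_\kappa(x,y)=\langle\Phi(x),\Phi(y)\rangle$ and $\|\Phi(x)\|^2=\|s(x)\|^2+d/\kappa^2$. Also $\mathbb E_p\Phi=0$ and $S_\kappa=\|g\|>0$.*
2. *For every $\epsilon>0$, there are a design with $J\ge2$ and a linear map $A:\mathcal H\to\mathbb R^{dJ}$ such that $\|A\|\le1$, $A\Phi$ is a positive constant multiple of $\tau$, and $\|Ag\|\ge S_\kappa-\epsilon$.*
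3. *Let $f\in\mathcal H$ with $\|f\|\le1$, let $t>0$, and put $Z=\sqrt t\langle f,\Phi(x)\rangle$ with $x\sim p$. Then $\mathbb Ee^{ZZ'}\le e^{\Lambda_\kappa(t)}$.*
4. *The level sets of $\Phi$ have Lebesgue measure zero. So do those of $\tau$, if $J\ge2$ or $s$ is real analytic.*

*Proof.* **Claim 1.** Differentiate the identity
$$\int k_{\kappa/\sqrt2}(x,v)\,k_{\kappa/\sqrt2}(y,v)\,dv=(\pi\kappa^2/2)^{d/2}k_\kappa(x,y)$$
under the integral. This gives the formula for $h_\kappa$, and setting $y=x$ gives the norm. In particular, $\Phi$ is integrable under $p$ and $q$.

For $r\in\{p,q\}$, the function $\mathbb E_r\Phi$ is a positive multiple of the convolution of a Gaussian with the tempered distribution $rs-\nabla r$. It vanishes for $r=p$. If $g=0$, taking Fourier transforms gives $\nabla q=qs\in L^1$. Then $q/p$ has zero weak gradient, so $q=p$, which is excluded.

**Claim 2.** Let $\varphi_\eta$ be the $\mathcal N(0,\eta\mathbf I_d)$ density. For $0<\delta<R$, set
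$$\sigma^2=\kappa^2/2+\eta,\qquad V=\delta\mathbb Z^d\cap[-R,R]^d,\qquad C=\big(1+\delta/\sqrt{2\pi\eta}\big)^d,$$
$$Af=(\delta^d/C)^{1/2}\big((f*\varphi_\eta)(v)\big)_{v\in V}.$$
Variances add under convolution, so $A\Phi$ is a positive multiple of $\tau$.

A Riemann sum with mesh $\delta$ of a unimodal density on $\mathbb R$ is at most 1 plus $\delta$ times the maximum of the density. Hence $\delta^d\sum_{v\in V}\varphi_\eta(v-w)\le C$ for all $w$. By Jensen's inequality,
$$\|Af\|^2\le C^{-1}\int\|f(w)\|^2\,\delta^d\sum_{v\in V}\varphi_\eta(v-w)\,dw\le\|f\|^2 .$$
As $\delta\to0$, $\|Ag\|^2\to\int_{[-R,R]^d}\|g*\varphi_\eta\|^2$. This tends to $\|g\|^2$ on letting $R\to\infty$ and then $\eta\to0$.

**Claim 3.** Regard $Z$ as a function of $x$. The kernels $Z(x)Z(y)$ and $th_\kappa(x,y)-Z(x)Z(y)$ are continuous and positive semidefinite. By the Schur product theorem, so is
$$e^{th_\kappa(x,y)}-e^{Z(x)Z(y)}=e^{Z(x)Z(y)}\big(e^{th_\kappa(x,y)-Z(x)Z(y)}-1\big).$$
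Its integral against $p\otimes p$ over $\{\|x\|,\|y\|\le R\}$ is thus nonnegative. Let $R\to\infty$ and apply monotone convergence to each exponential.

**Claim 4.** Suppose that $v_1\ne v_2$, and that $\xi_\sigma(x,v_j)=c_j$ for $j=1,2$ on a set of positive measure. Since $\xi_\sigma(x,v)=k_\sigma(x,v)(s(x)+(v-x)/\sigma^2)$, on this set
$$\frac{c_1}{k_\sigma(x,v_1)}-\frac{c_2}{k_\sigma(x,v_2)}=\frac{v_1-v_2}{\sigma^2}.$$
By analyticity this holds for all $x$. That contradicts the linear independence of $1$, $1/k_\sigma(\cdot,v_1)$ and $1/k_\sigma(\cdot,v_2)$. This settles the claim for $\Phi$ and for $J\ge2$.

If $J=1$ and $s$ is analytic, a level set of positive measure forces $\tau\equiv\mathbb E_p\tau=0$. Then $s(x)=(x-v)/\sigma^2$, and $p$ is not integrable. ∎

## B Proof of Proposition 2

The following change-of-measure bound is also used for Theorem 5.

**Lemma 8.** *Let $\Psi$ be a $q$-integrable map into a separable Hilbert space, with level sets of Lebesgue measure zero. Let $P_n$ be the p-value of the U-statistic $U_n$ with kernel $\langle\Psi(x),\Psi(y)\rangle$. Suppose that $\mathrm{KL}(r\|p)<\infty$, $\mathbb E_r\|\Psi\|<\infty$ and $\|\mathbb E_r\Psi\|\ge\|\mathbb E_q\Psi\|$. Then $\limsup-\frac2n\log P_n\le2\,\mathrm{KL}(r\|p)$ almost surely under $q$.*

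*Proof.* Since $r$ has a density, $\Psi$ is not $r$-almost surely constant. So there is a bounded real function $f$ with $\mathbb E_rf=0$ and $\mathbb E_r[f\Psi]\ne0$. For small $\epsilon>0$, both $(1\pm\epsilon f)r$ are probability densities. By the parallelogram law, one of them, say $r_\epsilon$, satisfies $\|\mathbb E_{r_\epsilon}\Psi\|>\|\mathbb E_q\Psi\|$. Dominated convergence gives $\mathrm{KL}(r_\epsilon\|p)\to\mathrm{KL}(r\|p)$ as $\epsilon\to0$.

Choose $y$ strictly between $\|\mathbb E_q\Psi\|^2$ and $\|\mathbb E_{r_\epsilon}\Psi\|^2$. By (H4), $\mathbb P_{r_\epsilon}(U_n\ge y)\to1$, and under $q$ we eventually have $P_n\ge\mathbb P_p(U_n\ge y)$. The data processing inequality gives
$$n\,\mathrm{KL}(r_\epsilon\|p)\ge-\mathbb P_{r_\epsilon}(U_n\ge y)\log\mathbb P_p(U_n\ge y)-\log2 .$$
Divide by $n$, let $n\to\infty$, and then let $\epsilon\to0$. ∎

*Proof of Proposition 2.* **LKS.** The statistic averages $n/2$ independent integrable variables, each with null mean zero. By (H2), for $y\ge0$ its null tail at $y$ is $\exp(-\frac n2\Lambda^*(y)+o(n))$, where $\Lambda^*(y)=\sup_{t\ge0}\{ty-\Lambda_\kappa(t)\}$. Under $q$ the statistic converges almost surely to $S_\kappa^2>0$. It therefore suffices to show that $\Lambda^*$ is continuous at $S_\kappa^2$.

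The measures $p\otimes p$ and $q\otimes q$ are equivalent and give $h_\kappa$ different means. So $h_\kappa$ is not almost surely constant, and $h_\kappa>S_\kappa^2$ with positive probability under both. Since $\Lambda^*(y)\le-\log\mathbb P_p(h_\kappa\ge y)$, the convex function $\Lambda^*$ is finite near $S_\kappa^2$, and hence continuous there.

**FSSD.** The map $r\mapsto\mathbb E_r\tau$ is weakly continuous. By the compactness in (H1), the minimum
$$\min\{\mathrm{KL}(r\|p):\|\mathbb E_r\tau\|\ge m\}$$
is attained for $0\le m\le\|\mathbb E_q\tau\|$, and is left-continuous in $m$.

The statistic is at most $\|\frac1n\sum_i\tau(x_i)\|^2$, and it converges to $\|\mathbb E_q\tau\|^2$ under $q$. For $0<m<\|\mathbb E_q\tau\|$, we thus eventually have $P_n\le\mathbb P_p(\|\frac1n\sum_i\tau(x_i)\|\ge m)$. Apply (H3) and let $m\uparrow\|\mathbb E_q\tau\|$ to get the lower bound, which is trivial if $\mathbb E_q\tau=0$. The matching upper bound follows from Lemma 7(4) and Lemma 8. ∎

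## C A One-Dimensional Inequality

For a probability law $P$ on $\mathbb R$, let $G(P)=\iint e^{xy}\,dP(x)\,dP(y)$. For $f(x)=\sum_jf_jx^j$, let $\|f\|_{\mathcal B}^2=\sum_jj!f_j^2$ be the Bargmann norm. The associated inner product satisfies $\langle e^{z_1x},e^{z_2x}\rangle_{\mathcal B}=e^{z_1z_2}$.

**Lemma 9.** *The functional $G$ is convex and weakly lower semicontinuous. Suppose that $\mathbb Ee^{ZZ'}\le e^\lambda$, and let $f$ be a finite linear combination of monomials and exponentials $e^{zx}$. Then*
$$(\mathbb Ef(Z))^2\le e^\lambda\|f\|_{\mathcal B}^2 .$$
*If $f(0)=0$, the factor $e^\lambda$ can be replaced by $e^\lambda-1$.*

*Proof.* Let $m_{j,R}=\int_{[-R,R]}x^j\,dP$. Then
$$\sum_j\frac{m_{j,R}^2}{j!}=\iint_{[-R,R]^2}e^{xy}\,dP\,dP\ \uparrow\ G(P)\qquad(R\to\infty).$$
Thus $G$ is a supremum of convex functionals. It is lower semicontinuous because its integrand is continuous and nonnegative.

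Let $P$ be the law of $Z$. By Cauchy–Schwarz, $(\int_{[-R,R]}f\,dP)^2\le e^\lambda\|f\|_{\mathcal B}^2$. If $f_0=0$, we may replace $e^\lambda$ by $e^\lambda-m_{0,R}^2$. Taking $f=e^{zx}$ shows that $Z$ has all exponential moments. We can therefore let $R\to\infty$ for every $f$ in the statement. ∎

**Definition 10.** A triple $(\lambda,m,D)$ with $\lambda,m>0$ and $D\ge0$ is *feasible* if some real random variable $Z$ satisfies
$$\mathbb EZ=0,\qquad \mathbb Ee^{ZZ'}\le e^\lambda,\qquad zm-\log\mathbb Ee^{zZ}\le D\quad\text{for all }z\ge0.$$

**Lemma 11.** *Let $(\lambda,m,D)$ be feasible, and suppose that $I:=m^2-\lambda>0$. Then:*

1. *$2D\ge I+m^2e^{-m^2}$.*
2. *$LI\le\max\{1.97D^2,\ 2D^2-(L-D)^2\}\le2D^2$.*
3. *If $D\le1/4$, then $\lambda\le17D^2$ and $\big(L-(1-L)e^\lambda\big)I\le D^2$.*

*Proof.* **Claim 1.** Lemma 9 with $f=e^{mx}-mx$ gives $(\mathbb Ee^{mZ})^2\le e^\lambda(e^{m^2}-m^2)$. Taking $z=m$ in Definition 10,
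$$2D\ge I-\log(1-m^2e^{-m^2})\ge I+m^2e^{-m^2}.$$

**Claim 2, when $\lambda\le2L$.** Take $z=\sqrt L$ and $f=e^{zx}-1-zx$, so that $\|f\|_{\mathcal B}^2=1-L$. Lemma 9 gives
$$\mathbb Ee^{zZ}\le1+\sqrt{(1-L)(e^\lambda-1)}.\tag{3}$$
Put $\beta=\sqrt{L\lambda/2}$, which lies in $[\lambda/2,L]$. The function $\sinh(y)/y$ is increasing and at least 1 on $(0,\infty)$, and $\sinh L=3/4$. Hence
$$e^\lambda-1=\lambda e^{\lambda/2}\frac{\sinh(\lambda/2)}{\lambda/2}\le\frac{3}{4L}\lambda e^\beta=\frac3{2L^2}\beta^2e^\beta\le\frac3{2L^2}(e^\beta-1)^2 .$$
We have $3(1-L)/(2L^2)=0.958\ldots<0.98^2$, and $1-e^{-\beta}\ge\beta/2$. So (3) yields
$$\mathbb Ee^{zZ}\le1+0.98(e^\beta-1)\le e^\beta(1-0.01\beta)\le e^{0.99\beta}.$$
For $0\le\gamma\le L$, Cauchy–Schwarz gives
$$zm=\sqrt{L(\lambda+I)}\ge\sqrt{\gamma\lambda}+\sqrt{(L-\gamma)I}.\tag{4}$$
With $\gamma=0.99^2L/2$, we get $D\ge zm-0.99\beta\ge\sqrt{0.509\,LI}$. Thus $LI\le1.97D^2$.

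**Claim 2, when $\lambda\ge2L$.** Set
$$N=4e^\lambda\ge16,\qquad z=\tfrac12\sqrt{\log N},\qquad \nu=2\log N-\tfrac32>4.04 .$$
We will show that
$$\mathbb Ee^{zZ}\le e^{\lambda/2}.\tag{5}$$
Let $\chi(y)=\nu+1-2\nu y+(\nu-1)y^2+2\log y$. The first step is the pointwise bound
$$\chi(y)+\tfrac95(Ny)^{-2}\ge0\qquad(y>0).\tag{6}$$
Put $y_0=1/(2\nu-1)$. For $0<y\le y_0$, using $\nu\ge4$,
$$2\nu y-(\nu-1)y^2\le2\nu y_0-(\nu-1)y_0^2=1+\frac{\nu}{(2\nu-1)^2}\le\frac{53}{49}.\tag{7}$$
Apply $w\ge1+\log w$ to $w=\frac95(Ny)^{-2}$, and use $2\log N=\nu+\frac32$. For $y\le y_0$, the left side of (6) is then at least $\log\frac95-\frac{57}{98}>0.587-0.582>0$.

For $y\ge y_0$, note that $\chi'(y)=\frac2y(y-1)((\nu-1)y-1)$. The minimum of $\chi$ on $[y_0,\infty)$ is therefore attained at $y_0$ or at 1. We have $\chi(1)=0$, and (7) gives
$$\chi(y_0)\ge\nu-\tfrac4{49}-2\log(2\nu-1)\ge\tfrac{192}{49}-2\log7>3.91-3.90>0 .$$
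The second inequality holds because the middle expression increases for $\nu\ge4$. This proves (6).

Now put $Y=e^{zZ}/\sqrt N$. Since $Z$ is centered, $\mathbb E[2\log Y]=-\log N=-\frac12(\nu+\frac32)$. The functions $e^{2zx}$ and $e^{-2zx}$ have squared Bargmann norm $N$ and inner product $1/N$. By Lemma 9 and $e^{\lambda/2}=\sqrt N/2$,
$$\begin{aligned}\mathbb E\big[(\nu-1)Y^2+\tfrac95(NY)^{-2}\big]&=N^{-1}\,\mathbb E\big[(\nu-1)e^{2zZ}+\tfrac95e^{-2zZ}\big]\\&\le\tfrac12\sqrt{(\nu-1)^2+3.24+3.6(\nu-1)N^{-2}}\ \le\ \tfrac12\big(\nu-\tfrac12\big).\end{aligned}$$
The last step uses $3.24+3.6(\nu-1)/256\le\nu-\frac34$, which holds for $\nu\ge4.04$. Taking expectations in (6) gives
$$2\nu\,\mathbb EY\le\nu+1+\tfrac12\big(\nu-\tfrac12\big)-\tfrac12\big(\nu+\tfrac32\big)=\nu,$$
which is (5).

From (5) and feasibility, $2D\ge\sqrt{(\lambda+2L)(\lambda+I)}-\lambda$. For fixed $I$, the right side has nonnegative derivative in $\lambda$, by the arithmetic–geometric mean inequality. Evaluating it at $\lambda=2L$ gives
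$$D\ge\sqrt{L(2L+I)}-L.\tag{8}$$
This rearranges to $LI\le2D^2-(L-D)^2$.

**Claim 3.** Inequality (8) would force $D\ge(\sqrt2-1)L>1/4$, so $\lambda<2L$. The first case then gives $D\ge\sqrt Lm-\beta\ge(1-2^{-1/2})\sqrt{L\lambda}$, whence $\lambda\le17D^2$.

By (3), $\log\mathbb Ee^{\sqrt LZ}\le\sqrt{\gamma\lambda}$ with $\gamma=(1-L)e^\lambda$. If $\gamma\le L$, the remaining inequality follows from (4). Otherwise it is trivial. ∎

## D Proof of Theorem 3

We first connect the two tests to feasible triples. Note that $\Lambda_\kappa(t)>0$ for $t>0$, since $h_\kappa$ is centered and nonconstant under the null.

**Lemma 12.** *If $t>0$, $\Lambda_\kappa(t)<\infty$ and $0<m<\sqrt tS_\kappa$, then $(\Lambda_\kappa(t),m,c_*^{\rm F}/2)$ is feasible.*

*Proof.* By Lemma 7(2), choose a design with $\sqrt t\|Ag\|\ge m$. Let $r$ attain the minimum in (1), and put $u=\mathbb E_r\tau/\|\mathbb E_r\tau\|$. Define
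$$Z=\sqrt t\,u^\top A\Phi(x)=\sqrt t\,\langle A^*u,\Phi(x)\rangle .$$
Under $p$ this variable is centered. Since $\|A^*u\|\le1$, Lemma 7(3) bounds $\mathbb Ee^{ZZ'}$ as required. Also $\mathbb E_rZ=\sqrt t\|\mathbb E_rA\Phi\|\ge\sqrt t\|Ag\|\ge m$. By (H1), for $z\ge0$,
$$zm-\log\mathbb E_pe^{zZ}\le\mathrm{KL}(r\|p)\le c_*^{\rm F}/2.\qquad∎$$

The next lemma makes the gap between the tests uniform in the bandwidth.

**Lemma 13.** *There is a constant $M<\infty$, depending only on $(p,q)$, such that $tS_\kappa^2\le M$ whenever $t>0$ and $tS_\kappa^2>\Lambda_\kappa(t)$.*

*Proof.* Otherwise there are $\kappa_j,t_j$ with $\Lambda_{\kappa_j}(t_j)<M_j:=t_jS_{\kappa_j}^2\to\infty$. Let $Y_j=\langle g,\Phi(x)\rangle/\|g\|^2$, computed at bandwidth $\kappa_j$. Then $\mathbb E_pY_j=0$ and $\mathbb E_qY_j=1$.

Apply Lemma 7(3) to $Z=\sqrt{M_j}\,Y_j$, and then Lemma 9 with $f=e^{\pm\sqrt{M_j}x}$. This gives $\mathbb E_pe^{\pm M_jY_j}\le e^{M_j}$. Hence $\mathbb E_pe^{M_j(|Y_j|-1)_+}\le3$. By (H1), for $r\in\{p,q\}$,
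$$\mathbb E_r(|Y_j|-1)_+\le\frac{\mathrm{KL}(r\|p)+\log3}{M_j}\to0 .$$
Let $\bar Y_j$ be $Y_j$ clipped to $[-1,1]$. It follows that $\mathbb E_p\bar Y_j\to0$ and $\mathbb E_q\bar Y_j\to1$. The second limit implies $\bar Y_j\to1$ in $q$-probability, and so in $p$-probability, because $p\ll q$. This contradicts the first limit. ∎

*Proof of Theorem 3.* Lemma 7 provides a design with $J\ge2$ and $\mathbb E_q\tau\ne0$. Its minimizer in (1) differs from $p$, so $c_*^{\rm F}>0$. This settles the case $c_*^{\rm L}=0$.

Assume that $c_*^{\rm L}>0$, and put $D=c_*^{\rm F}/2\le K$. Consider any $\kappa,t>0$ with $I=tS_\kappa^2-\Lambda_\kappa(t)>0$. Apply Lemmas 12 and 11, let $m\uparrow\sqrt tS_\kappa$, and use $I\le tS_\kappa^2\le M$. Taking the supremum over $\kappa$ and $t$ yields
$$c_*^{\rm F}\ge(1+e^{-M})\,c_*^{\rm L},\qquad Lc_*^{\rm L}\le\max\{1.97D^2,\ 2D^2-(L-D)^2\}.$$
The first inequality gives $c_*^{\rm F}>c_*^{\rm L}$. The second gives $c_*^{\rm L}\le2K^2/L$.

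If $K<L$, then $0<D<L$, and the second inequality also gives $Lc_*^{\rm L}<2D^2\le Kc_*^{\rm F}$. In all cases, $c_*^{\rm F}>\max\{1,L/K\}c_*^{\rm L}$. Any design whose slope is sufficiently close to $c_*^{\rm F}$ proves the theorem. ∎

## E Proof of Theorem 4

We first show that two-point laws are extremal.

**Lemma 14.** *If $(\lambda,m,D)$ is feasible, then there are $0<a<b\le1$ with $\mathrm{kl}(b,a)\le D$ and $m^2-\lambda\le\Gamma(a,b)$.*

*Proof.* Let $\mathcal P$ be the set of centered laws with $G(P)\le e^\lambda$. By Lemma 9, these satisfy $\int e^{zx}dP\le e^{(\lambda+z^2)/2}$ for all real $z$. Together with the convexity and semicontinuity of $G$, this shows that $\mathcal P$ is convex and weakly compact. It also shows that $(P,z)\mapsto\int e^{zx}dP$ is continuous on $\mathcal P\times\mathbb R$.

**Step 1.** We show that for $z>0$, any maximizer $P$ of $\int e^{zx}dP$ over $\mathcal P$ is supported on at most two points. Consider the following supremum over probability laws $Q$:
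$$\Upsilon(\alpha,\beta)=\sup\Big\{\int e^{zx}dQ:\ \int x\,dQ=\alpha,\ G(Q)\le\beta\Big\}.$$
The function $\Upsilon$ is concave, and nondecreasing in $\beta$. It is finite near $(0,e^\lambda)$, since $\delta_\alpha$ satisfies the constraints there and Lemma 9 gives an upper bound. It therefore has a supergradient $(\ell,\gamma/2)$ at $(0,e^\lambda)$, with $\gamma\ge0$. As $G(P)\le e^\lambda$, every $Q$ with $G(Q)<\infty$ satisfies
$$\int e^{zx}dQ\le\int e^{zx}dP+\ell\int x\,dQ+\frac\gamma2\big(G(Q)-G(P)\big).$$
Insert $Q=(1-\epsilon)P+\epsilon\delta_x$ and compare first-order terms as $\epsilon\downarrow0$. With $W\sim P$, the smooth function
$$\phi(x)=\gamma\,\mathbb Ee^{xW}+\ell x-e^{zx}$$
then satisfies $\phi(x)\ge\mathbb E\phi(W)$ for every $x$. So $P$ is concentrated on the global minimizers of $\phi$.

Suppose that the support of $P$ has at least three points. By Rolle's theorem, $\phi'$ has at least five zeros, and $\phi''$ has at least four. However,
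$$e^{-zx}\phi''(x)=\gamma\,\mathbb E\big[W^2e^{x(W-z)}\big]-z^2 .$$
If $\gamma=0$, this has no zeros. If $\gamma>0$, it is strictly convex, because $W$ is not concentrated on $\{0,z\}$, and so it has at most two zeros. Either case is a contradiction.

**Step 2.** By (H6), the function $\int e^{z(x-m)}dP$ has a saddle point $(P_R,z_R)$ on $\mathcal P\times[0,R]$, where $P$ maximizes and $z$ minimizes. Its derivative in $z$ at zero is $-m<0$, so $z_R>0$. By Step 1, $P_R$ is supported on at most two points. If $Z$ witnesses feasibility, then for $0\le z\le R$,
$$\int e^{z(x-m)}dP_R\ge\int e^{z_R(x-m)}dP_R\ge\mathbb Ee^{z_R(Z-m)}\ge e^{-D}.$$
Take a weak limit along a sequence $R\to\infty$. We obtain a variable $W$, with law in $\mathcal P$ and at most two values, such that $\mathbb Ee^{z(W-m)}\ge e^{-D}$ for all $z\ge0$.

Letting $z\to\infty$ shows that the larger value of $W$ is at least $m>0$. Since $W$ is centered, we can write $W=\alpha(B-a)$ and $m=\alpha(b-a)$, where $B$ is Bernoulli$(a)$, $\alpha>0$ and $0<a<b\le1$. Then
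$$\mathrm{kl}(b,a)=\sup_{z\ge0}\{zm-\log\mathbb Ee^{zW}\}\le D.$$
Taking $t=\alpha^2$ in the definition of $\Gamma$ gives $\Gamma(a,b)\ge m^2-\lambda$. ∎

*Proof of Theorem 4.* **Claim 1.** We have $\Gamma(a,b)>0$, since the function being maximized has positive derivative at $t=0$. For $t>0$, the variable $Z=\sqrt t(B-a)$ shows that
$$\big(\log\mathbb Ee^{t(B-a)(B'-a)},\ \sqrt t(b-a),\ \mathrm{kl}(b,a)\big)$$
is feasible. Lemma 11 gives $\Gamma\le2\,\mathrm{kl}$ and $L\Gamma\le2\,\mathrm{kl}^2$. Claim 1 follows.

**Lower bound in (2).** For the triples in Lemma 12, Lemma 14 gives $a,b$ with $\mathrm{kl}(b,a)\le c_*^{\rm F}/2\le K$ and
$$m^2-\Lambda_\kappa(t)\le\Gamma(a,b)\le\frac{2\,\mathrm{kl}(b,a)}{\mathcal E(K)}\le\frac{c_*^{\rm F}}{\mathcal E(K)}.$$
Taking suprema over $m,t,\kappa$ gives $\mathcal E(K)c_*^{\rm L}\le c_*^{\rm F}\le2\,\mathrm{KL}(q\|p)$.

**Upper bound in (2).** The function $\Gamma$ is lower semicontinuous, and $\mathrm{kl}(b,a)$ is continuous and strictly increasing in $b\in(a,1]$. By decreasing $b$ slightly, we may restrict the infimum defining $\mathcal E(K)$ to pairs with $b<1$ and $\mathrm{kl}(b,a)<K$. Fix such a pair. Put $B_\epsilon(x)=(1+e^{x_1/\epsilon})^{-1}$, where $x_1$ now denotes the first coordinate of $x$, and define
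$$p_\epsilon(x)\propto e^{(1-a)x_1}(1+e^{x_1/\epsilon})^{-\epsilon}\prod_{i=2}^d\operatorname{sech}(\epsilon x_i),\qquad q_\epsilon(x)\propto p_\epsilon(x)\Big(\frac{b(1-a)}{a(1-b)}\Big)^{B_\epsilon(x)}.$$
The first coordinate of the score of $p_\epsilon$ is $B_\epsilon-a$. The other coordinates are bounded by $\epsilon$ in absolute value. The pair is admissible.

As $\epsilon\to0$, the factor of $p_\epsilon$ involving $x_1$ converges to $\min\{e^{(1-a)x_1},e^{-ax_1}\}$ and is dominated by it. After normalization, this limit gives mass $a$ to $\{x_1<0\}$. Thus $B_\epsilon$ converges in law to Bernoulli$(a)$ under $p_\epsilon$ and to Bernoulli$(b)$ under $q_\epsilon$. Also $\mathrm{KL}(q_\epsilon\|p_\epsilon)\to\mathrm{kl}(b,a)<K$.

For fixed $\epsilon$, the kernels $h_\kappa$ with $\kappa\ge1$ are uniformly bounded, and they converge pointwise to $s(x)^\top s(y)$ as $\kappa\to\infty$. For every $t\ge0$, it follows that
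$$c_*^{\rm L}\ge t\|\mathbb E_{q_\epsilon}s\|^2-\log\mathbb E_{p_\epsilon}e^{t\,s(x)^\top s(y)} .$$
Let $\epsilon\to0$ and then optimize over $t$. This gives $\liminf_{\epsilon\to0}c_*^{\rm L}\ge\Gamma(a,b)$, and completes the proof of (2).

**Claim 2.** By Claim 1 and the monotonicity of $\mathcal E$, it suffices to show that $\mathcal E(L)\le1$. For small $\epsilon>0$, put $\ell=\log(1/\epsilon)$ and
$$a=\tfrac12-\epsilon\ell^{1/2},\qquad b=1-\epsilon,\qquad t=\epsilon^{-1}\ell^{-1/4}.$$
Then $\mathrm{kl}(b,a)\le\log(1/a)+\epsilon\log(2\epsilon)=L-\epsilon\ell+O(\epsilon\ell^{1/2})<L$. Factoring $e^{t(1-a)^2}$ out of the expectation in $\Gamma$ gives
$$\Gamma(a,b)\ge-2t\epsilon-\log\big(a^2+2a(1-a)e^{-t(1-a)}+(1-a)^2e^{-t(1-2a)}\big).$$
Since $t\epsilon\to0$ and $t(1-2a)\to\infty$, the right side tends to $2L$. Hence $\mathcal E(L)\le1$.

**Claim 3.** Apply Lemma 11(3) to the triples in the proof of Claim 1. Uniformly over $\mathrm{kl}(b,a)\le K$, it gives $(2L-1-O(K^2))\Gamma\le\mathrm{kl}^2$. Thus $\liminf_{K\to0}K\mathcal E(K)\ge4L-2$.

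For the reverse inequality, take $b=2a$, with $a\to0$ chosen so that $K=\mathrm{kl}(2a,a)=(2L-1)a+O(a^2)$. For $j\ge2$ we have $|\mathbb E(B-a)^j|\le a$, so
$$\mathbb Ee^{t(B-a)(B'-a)}\le1+a^2(e^t-1-t).$$
The choice $t=L$ gives $\Gamma(a,2a)\ge(2L-1)a^2$. Therefore
$$K\mathcal E(K)\le\frac{2K^2}{(2L-1)a^2}\to4L-2.\qquad∎$$

## F Proof of Theorem 5

By Lemma 7(2), choose designs and contractions $A_j$ with $\|A_jg\|\to S_\kappa$. Let $r_j$ be the corresponding minimizers in (1), so that $\mathrm{KL}(r_j\|p)\le D:=c_*^{\rm F}/2$. For every $r$ with $\mathrm{KL}(r\|p)\le D$, (H1) gives
$$\mathbb E_r\big[\|s\|\mathbf 1_{\{\|s\|>R\}}\big]\le t^{-1}\Big(D+\log\mathbb E_p\exp\big(t\|s\|\mathbf 1_{\{\|s\|>R\}}\big)\Big).$$
Letting $R\to\infty$ and then $t\to\infty$ shows that $\|s\|$, and hence $\|\Phi\|$, is uniformly integrable over these laws. Moreover,
$$\|\mathbb E_{r_j}\Phi\|\ge\|A_j\mathbb E_{r_j}\Phi\|\ge\|A_jg\|.$$

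Along a subsequence, $r_j$ converges weakly to some $r$ with $\mathrm{KL}(r\|p)\le D$. The kernel $h_\kappa$ is continuous, and $|h_\kappa(x,y)|\le\|\Phi(x)\|\|\Phi(y)\|$. Uniform integrability therefore gives
$$\|\mathbb E_r\Phi\|^2=\mathbb E_rh_\kappa=\lim_j\mathbb E_{r_j}h_\kappa\ge S_\kappa^2 .$$
By Lemma 7(4), Lemma 8 applies with $\Psi=\Phi$, and the theorem follows. ∎

## G Proof of Theorem 6

Let $k\in\mathcal K$. By Bochner's theorem, its derivatives up to order two are bounded, and $\bar k:=\mathbb E_pk>0$. For independent $x\sim\mathcal N(\theta,\mathbf I_d)$ and $y\sim\mathcal N(\vartheta,\mathbf I_d)$, integration by parts in each variable gives
$$\mathbb Eh(x,y)=\theta^\top\vartheta\;\mathbb Ek(x,y).\tag{9}$$
When $\vartheta=\theta$, translation invariance makes the right side equal to $\|\theta\|^2\bar k$. In particular, $\mathbb E_qh=\|\mu\|^2\bar k$.

**Claim 1.** Differentiate (9) in $\theta_i$ and $\vartheta_i$ at zero to get $\mathbb E_p[h(x,y)x_iy_i]=\bar k$. The $d$ functions $x_iy_i$ are orthonormal under $p\otimes p$, so Bessel's inequality gives $\mathbb E_ph^2\ge d\bar k^2$. Thus $\tilde c^{\rm L}\le\|\mu\|^4/(2d)$. For the Gaussian kernel,
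$$h_\kappa(x,y)=k_\kappa(x,y)\big(x^\top y+d\kappa^{-2}-(\kappa^{-2}+\kappa^{-4})\|x-y\|^2\big).\tag{10}$$
This converges to $x^\top y$ in $L^2(p\otimes p)$ as $\kappa\to\infty$, while $\bar k\to1$. Hence $\sup_{k\in\mathcal K}\tilde c^{\rm L}=\|\mu\|^4/(2d)$.

For the FSSD test, write $v=(\sigma^2+2)w$ and $\rho=1-(\sigma^2+1)^{-2}$. Completing squares gives
$$\mathbb E_q\xi_\sigma(x,v)=-\mu\Big(\frac{\sigma^2}{\sigma^2+1}\Big)^{d/2}e^{-\frac{\|v-\mu\|^2}{2(\sigma^2+1)}},$$
$$\mathbb E_p\big[\xi_\sigma(x,v)\xi_\sigma(x,v)^\top\big]=\Big(\frac{\sigma^2}{\sigma^2+2}\Big)^{d/2}e^{-\frac{\|v\|^2}{\sigma^2+2}}\big(\rho^{-1}\mathbf I_d+ww^\top\big).$$
It follows that $\inf_{k\in\mathcal K}\tilde c^{\rm F}/\tilde c^{\rm L}=d\,F(\mu,w)H_\sigma(\mu,w)$, where
$$F(\mu,w)=\frac{2e^{2w^\top\mu-\|w\|^2}}{\|\mu\|^2(1+\|w\|^2)},\qquad H_\sigma(\mu,w)=\rho^{d/2}\,e^{-\frac{\|w-\mu\|^2}{\sigma^2+1}}\,\frac{1+\|w\|^2}{\rho^{-1}+\|w\|^2}.$$
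We have $H_\sigma\le1$, and $H_\sigma\to1$ as $\sigma\to\infty$ with $w$ fixed. The supremum over $\sigma$ and $v$ is therefore $d\max_wF(\mu,w)$.

The Hessian of $\log(1+\|w\|^2)$ is at least $-\frac14\mathbf I_d$, so $\log F$ is strongly concave in $w$. Its unique maximizer $w_\mu$ is characterized by
$$\mu-w=\frac{w}{1+\|w\|^2}.\tag{11}$$
Let $u=(\sqrt5-1)/2$, so that $u(1+u)=1$, and take $w=\sqrt u\,\mu/\|\mu\|$. The inequality $e^y\ge ey$ at $y=\sqrt u\|\mu\|$ gives
$$F(\mu,w)\ge\frac{2u\,e^{2-u}}{1+u}=C_* .$$
When $\|\mu\|=u^{-1/2}$, equality holds and this $w$ solves (11). Hence $\inf_\mu\max_wF=C_*$.

Finally, take $\sigma^2=25\sqrt d$ and $w=w_\mu$. By (11), $\|w_\mu-\mu\|\le1/2$, so
$$H_\sigma\ge\rho^{d/2+1}e^{-1/100}\ge1-\frac{d/2+1}{625d}-\frac1{100}\ge0.9876 .$$
Since $0.9876\,C_*>3$, Claim 1 is proved.

**Claim 2.** The LKS part of the proof of Proposition 2 applies to every $k\in\mathcal K$, because $h$ is integrable, $\mathbb E_ph=0$ and $\mathbb E_qh>0$.

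Draw $\theta\sim\mathcal N(0,\|\mu\|^2\mathbf I_d/d)$. Given $\theta$, draw $x$ and $y$ independently from $\mathcal N(\theta,\mathbf I_d)$. Let $\pi$ be the law of $(x,y)$. By (9), $\mathbb E_\pi h=\|\mu\|^2\bar k=\mathbb E_qh$. By (H1), the exact LKS slope is therefore at most $\mathrm{KL}(\pi\|p\otimes p)$, which does not depend on $k$. With $\alpha=2\|\mu\|^2/d$,
$$\mathrm{KL}(\pi\|p\otimes p)=\frac d2\big(\alpha-\log(1+\alpha)\big)<\frac d2\cdot\frac{\alpha^2}{2+\alpha}=\frac{\|\mu\|^2}{1+d/\|\mu\|^2}.\tag{12}$$

For $v=0$, the feature $\tau(x)$ is a nonzero multiple of $xk_\sigma(x,0)$. For any unit vector $e_0$, the variable $Z=e_0^\top x\,k_\sigma(x,0)$ is symmetric under $p$, and $|Z|\le|e_0^\top x|$. Hence $\mathbb E_pe^{zZ}=\mathbb E_p\cosh(zZ)\le e^{z^2/2}$. By (H1), $2\,\mathrm{KL}(r\|p)\ge\|\mathbb E_r[xk_\sigma(x,0)]\|^2$ for every $r$. Thus
$$c^{\rm F}(\sigma,\{0\})\ge\|\mathbb E_q[xk_\sigma(x,0)]\|^2\to\|\mu\|^2\qquad(\sigma\to\infty).$$
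Together with the strict inequality (12), this proves Claim 2.

**Claim 3.** By (10), $h_\kappa\le(x^\top y)_++d$ for $\kappa\ge1$. For $0<t<1$, we have $\mathbb E_pe^{tx^\top y}=(1-t^2)^{-d/2}$. Dominated convergence as $\kappa\to\infty$ gives
$$c_*^{\rm L}\ge t\|\mu\|^2+\frac d2\log(1-t^2).$$
Divide by $2\,\mathrm{KL}(q\|p)=\|\mu\|^2$, let $\|\mu\|\to\infty$, and then let $t\uparrow1$. The reverse bound is (H5). ∎

## H Known Results

**(H1) Entropy inequality and compactness** [17, Section 6.2]. For probability measures $r,p$ on a Euclidean space and a measurable $f$ that is nonnegative or $r$-integrable, $\mathbb E_rf\le\mathrm{KL}(r\|p)+\log\mathbb E_pe^f$. For finite $D$, the set $\{r:\mathrm{KL}(r\|p)\le D\}$ is weakly compact.

**(H2) Cramér's theorem** [17, Lemma 2.2.5 and Corollary 2.2.19]. If $Y_1,Y_2,\dots$ are i.i.d., integrable and centered, then for $y\ge0$,
$$-\frac1N\log\mathbb P\Big(\frac1N\sum_{i\le N}Y_i\ge y\Big)\to\sup_{t\ge0}\{ty-\log\mathbb Ee^{tY_1}\}.$$
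No exponential moment is required.

**(H3) Sanov's upper bound** [17, Theorem 6.2.10]. If $\hat p_n$ is the empirical measure of $n$ independent draws from $p$, and $\mathcal C$ is weakly closed, then $\liminf-\frac1n\log\mathbb P(\hat p_n\in\mathcal C)\ge\inf_{r\in\mathcal C}\mathrm{KL}(r\|p)$.

**(H4) Strong law for U-statistics** [18, Section 5.4]. A U-statistic of i.i.d. observations with an integrable kernel converges almost surely to its mean.

**(H5) Bahadur–Raghavachari inequality** [15, 16]. The p-values of any sequence of statistics for the null $p$ satisfy $\limsup-\frac2n\log P_n\le2\,\mathrm{KL}(q\|p)$ almost surely under $q$.

**(H6) Minimax theorem** [19]. A continuous function on a product of two compact convex subsets of topological vector spaces, concave in one argument and convex in the other, has a saddle point.
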